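# When Model Differentiation Runs Out of Room: A Logarithmic Ceiling on Money-Free Federated Learning Among Quality-Ranked Competitors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model differentiation keeps competitors in federated learning (FL) by assigning them different accuracies instead of paying them. This article determines how many organizations such mechanisms can retain. We consider deterministic accuracy assignments, price competition for unit-demand customers with bounded values, and a positive cost of joining FL that must be recovered from sales. Let $Y$ be the ratio of the largest possible market revenue to this cost. If every customer ranks services by accuracy, at most $1+e\ln Y$ organizations collaborate in any stable outcome. The bound holds for every learning technology, every distribution of customer utilities, and every Nash or correlated price equilibrium. It follows from a distribution-free natural oligopoly theorem: the organizations of rank $k$ and below together earn at most a fraction $e^{-(k-1)/e}$ of the largest possible revenue. We prove that the worst-case ceiling is $\log_2Y-O(1)$ for pure equilibria, $(e+o(1))\ln Y$ for correlated equilibria, and $(\frac12+o(1))\ln^2Y$ for coarse correlated equilibria. If tastes depart from the accuracy ranking by at most $\eta$, the ceiling under correlated pricing is $\Theta(\ln Y+\eta Y)$. With uniform valuations and a power-law learning curve, the welfare gap can vanish polynomially in $Y$ with payments, but at best as a power of $1/\ln Y$ without them.**

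***Index Terms*—Business competition, correlated equilibrium, federated learning (FL), mechanism design, natural oligopoly, vertical differentiation.**

## I. INTRODUCTION

### A. Motivations

Organizations that train a model together often sell it to the same customers. Huang, Dachille, and Liu [1] identified the resulting conflict. FL brings the participants' accuracies close together, similar services trigger a price war, and the participants may be better off training alone. Their remedy is *model differentiation*: some organizations deploy deliberately weaker models, which restores price margins without any payment between competitors.

The analysis in [1] concerns three organizations, uniformly distributed valuations, and costless participation. Larger markets, other demand systems, and training costs are discussed there as extensions. These extensions decide whether the approach is useful at scale, because FL draws its value from pooling many data sets. This leads to our first question.

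*Question 1:* How many competitors can be kept in FL by adjusting accuracies alone?

One might expect the number to be roughly proportional to the size of the market. A designer has a continuum of accuracy levels, and each organization could be given a niche. We show that this is impossible when customers agree on which model is better. An organization can take over the customers of *all* its less accurate rivals by undercutting them. It refrains only if their business is small compared with its own, so revenue must fall exponentially down the ranking.

A general impossibility result cannot rest on first-order conditions. Under arbitrary demand, a pure price equilibrium need not exist. Prices may also be set by learning algorithms whose actions become correlated. This leads to our second question.

*Question 2:* Can randomized or correlated pricing make room for more collaborators?

It can, but only to a limited extent, which we determine asymptotically.

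### B. Key Contributions

Throughout, customers buy at most one service, values are bounded, and accuracies are assigned deterministically. The parameter $Y$ is the largest possible market revenue divided by the participation cost.

1) *Revenue Decay:* If customers rank services by accuracy, revenue decays exponentially with rank in every correlated equilibrium (Theorem 1). We assume no density, hazard-rate, or single-crossing condition.
2) *Collaboration Ceiling:* Under the same conditions, no money-free mechanism retains more than $1+e\ln Y$ organizations. With taste deviations of size $\eta$, the tight order is $\ln Y+\eta Y$ (Theorem 2).
3) *Sharp Constants:* For accuracy-ranked markets, we find the leading constant of the ceiling for pure, correlated, and coarse correlated equilibria (Theorem 3). For mixed Nash equilibria we obtain the order $\Theta(\ln Y)$ and leave the constant open.
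4) *Consequences for FL:* In a uniform-valuation market with a power-law learning curve, we separate monetary from money-free incentives in welfare terms (Corollary 1). We also shrink the search for stable coalition structures from Bell$(N)$ candidates to $N^{O(\log Y)}$ in accuracy-ranked markets (Corollary 2).

Sections II and III cover prior work and the model. Section IV treats uniform valuations, Section V answers Question 1, and Section VI answers Question 2. Sections VII–IX give implications, extensions, and conclusions. Proofs are in the Appendix.

## II. RELATED WORK

### A. Coalitions and Incentives in FL

Donahue and Kleinberg [2] study stable FL coalitions without competition. Karimireddy et al. [3] use model accuracy as a reward for contributing data. Among competitors, Tsoy and Konstantinov [4] analyze data sharing under a representative-consumer demand. Werner et al. [5] give a defection-free training scheme for a vertically differentiated duopoly with uniform valuations.

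Two recent papers allow any number of competitors, with market shares determined by accuracy and no pricing stage. Tang et al. [6] establish existence and nonexistence results for the core. Colin-Mourre et al. [7] construct contracts that benefit every firm. Our result bounds all accuracy-based mechanisms at once when organizations also set prices.

### B. Natural Oligopolies

The closest economic antecedent is the *finiteness property* of Gabszewicz and Thisse [8] and Shaked and Sutton [9]. When all customers rank products alike at cost prices, only boundedly many firms have positive sales. Those arguments use pure-strategy first-order conditions and a uniform income distribution bounded away from zero. The bound depends on the income range.

The idea that unanimous ranking limits entry is theirs. Our contribution is a sharp version that needs no distributional assumption and covers mixed and correlated pricing. It bounds revenues, since the number of firms with positive sales is unbounded in this generality. Gabszewicz et al. [10] study the core of a vertical market in which firms collude on prices, which we exclude.

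### C. Randomized and Correlated Pricing

Armstrong and Vickers [11] and Babaioff et al. [12] analyze mixed pricing when customers consider only some sellers. Both contain examples with geometrically decaying profits. The threshold customers in our constructions correspond to the nested consideration sets of [11].

For homogeneous goods, correlated equilibria yield competitive prices [13]. Coarse correlated equilibria can sustain profits, which decay exponentially in the number of firms [14], [15]. Our coarse correlated construction uses the equal-revenue randomization of that literature. The deviation behind Lemma 1 is the uniform price cut of Bergemann et al. [16]. We apply it at each rank and combine the resulting inequalities through a moment recursion.

## III. SYSTEM MODEL

### A. Federated Learning Process

There are $N$ organizations, partitioned into a coalition structure $\Pi$. An organization *collaborates* if its coalition has at least two members. A collaborator pays a participation cost $c\in(0,1)$.

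Training and differentiation together determine deployed accuracies $A_n(\Pi)\in[0,1]$. We place no restriction on this map. It may include fine-tuning, the algorithm of [1], voluntary degradation, or a server that releases a different model to each member. We call any such map a *money-free mechanism*. For a given $\Pi$, we index organizations so that $A_1\ge\dots\ge A_N$.

### B. Customer Strategy and Objective

There is a unit mass of customers, with types $\theta$ drawn from an arbitrary distribution. Type $\theta$ values organization $n$'s service at $V_{\theta,n}(A_n)\in[0,1]$. She chooses the service that maximizes value minus price, or abstains and receives zero. Ties are resolved by an arbitrary fixed measurable rule.

*Definition 1:* The market is *$\eta$-ranked*, where $\eta\in[0,1]$, if for all $\theta,n,m$,
$$A\ge A'\quad\Longrightarrow\quad V_{\theta,n}(A)\ge V_{\theta,m}(A')-\eta .$$
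It is *accuracy-ranked* if $\eta=0$.

In an accuracy-ranked market, each customer has her own nondecreasing utility of accuracy. This includes the linear and quadratic utilities of [1]. The parameter $\eta$ allows for brand preferences.

With these units, the largest possible market revenue is $1$. We write
$$Y=1/c,\qquad L=\ln Y .$$

### C. Organizations' Decisions and Revenues

Each organization posts a price $p_n\in[0,1]$, and service costs are zero. The price vector may be random, independently of $\theta$. For a random customer, let $I$ be the organization she chooses and $P$ the price she pays, with $I=P=0$ if she abstains. The expected revenue of organization $n$ is
$$R_n=\mathbb E[P;\,I=n].$$
Its payoff is $R_n-c$ if it collaborates and $R_n$ otherwise.

*Definition 2:* A distribution of price vectors is a *correlated equilibrium* (CE) if no organization gains by replacing its price $p_n$ with a measurable function of $p_n$. It is a *coarse correlated equilibrium* (CCE) if no organization gains by replacing $p_n$ with a constant.

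Every pure or mixed Nash equilibrium (NE) is a CE, and every CE is a CCE. CE and CCE are the solution concepts associated with no-swap-regret and no-external-regret learning, respectively.

### D. Three-Stage Game Formulation

Coalitions form in Stage I, prices are set in Stage II, and customers choose in Stage III.

*Definition 3:* A structure is *individually rational* if no collaborator gains by leaving to train alone. It is *core stable* if no set of organizations can form a new coalition in which each has a strictly higher payoff.

Core stability implies individual rationality. Our bounds do not depend on how the remaining organizations regroup after a deviation. An organization that leaves has a nonnegative payoff in any case, so in an individually rational structure
$$R_n\ge c\quad\text{for every collaborator }n. \tag{1}$$

## IV. UNIFORM CASE

We begin with the demand specification of [1], with abstention allowed.

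*Proposition 1:* Let $V_{\theta,n}(A)=\theta A$ with $\theta$ uniform on $[0,1]$. In every pure NE and for every $k\ge2$,
$$R_k\le\tfrac14\,(7+4\sqrt3)^{2-k}.$$
Conversely, for every $k\ge 2$ there are $k$ accuracies and a pure NE in which each revenue is at least $\frac3k(7+4\sqrt3)^{-k}$.

Thus even the best spacing of accuracies loses a factor of about $13.9$ per organization. If participation costs one millionth of the largest possible revenue, at most six organizations can collaborate. We next show that exponential decay is not specific to this demand.

## V. GENERAL CASE

### A. Stage II—Organization Pricing

Consider an organization that caps its price just below $x$. It gives up its margins above $x$ and gains the high-paying customers of all lower-ranked organizations. In equilibrium, the loss must be at least the gain.

*Lemma 1:* In every CE of an $\eta$-ranked market, for all $n$ and $x>0$,
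$$\mathbb E[(P-x)_+;\,I=n]\ \ge\ x\,\Pr(I>n,\ P\ge x+\eta). \tag{2}$$

*Theorem 1:* In every CE of an $\eta$-ranked market, for every $k$,
$$\sum_{n\ge k}R_n\ \le\ e^{-(k-1)/e}+3.25\,\eta .$$

The proof averages (2) over $x$. When $\eta=0$, this shows that the $s$th moment of the prices paid to lower-ranked organizations falls by a factor of at least $s$ at each rank. Revenue therefore decays at rate $s^{1/s}$, and the best choice is $s=e$.

### B. Stage I—Organization FL Coalition

*Theorem 2:* Consider any money-free mechanism and any individually rational structure, with prices forming a CE.

1) In an accuracy-ranked market, at most $1+e\ln Y$ organizations collaborate.
2) In an $\eta$-ranked market, at most $2+e\ln Y+3.25\,\eta Y$ organizations collaborate.

Conversely, for all $Y\ge20$ and $\eta\in[0,1]$, some $\eta$-ranked instance has a core stable grand coalition with pure NE pricing and at least $\max\{\log_2Y-4,\lfloor\eta Y\rfloor\}$ members.

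Theorem 2 answers Question 1. The bound counts the collaborators of all coalitions together. It does not depend on $N$ or on how valuable the pooled data are. Differences in accuracy support logarithmically many participants, whereas differences in taste can support linearly many.

## VI. THE ROLE OF THE PRICING PROCESS

For an equilibrium class $X$, let $K_X(Y)$ be the largest number of collaborators in a core stable structure whose prices form an equilibrium of class $X$. The maximum is over all $N$, accuracy-ranked markets, tie rules, and money-free mechanisms.

*Theorem 3:* As $Y\to\infty$:

1) $\log_2Y-4\le K_{\rm pure}(Y)\le\log_2Y$.
2) $K_{\rm CE}(Y)=(e+o(1))\ln Y$.
3) $\frac12L^2-O(L\ln L)\le K_{\rm CCE}(Y)\le\frac12L^2+L+2$.

In particular, $K_{\rm mixed}(Y)=\Theta(\ln Y)$. The upper bounds in 1) and 3) hold for every $Y>1$ and every individually rational structure.

Theorem 3 answers Question 2. Correlation raises the ceiling by an asymptotic factor of exactly $e\ln2\approx1.88$. Coarse correlation changes its order, but the ceiling remains polylogarithmic.

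Part 2) shows that the rate $e^{1/e}$ in Theorem 1 is optimal. To attain it, an organization must be uncertain about the prices below it, and the volume of demand must move with those prices. The second requirement is the difficult one, since the customer population is fixed. We meet it by letting the most accurate organization act as a *gatekeeper*, whose price determines which customers reach the others.

The lower bounds are worst-case statements. They use specially chosen customers and strongly complementary data. A particular market may support far fewer collaborators, as Proposition 1 shows.

## VII. IMPLICATIONS

### A. Numerical Values

Table I evaluates the proved upper bounds for accuracy-ranked markets.

**TABLE I: UPPER BOUNDS ON THE NUMBER OF COLLABORATORS**

| Demand and pricing | $Y=10^3$ | $Y=10^6$ | $Y=10^9$ |
|---|---|---|---|
| Uniform and linear, pure NE | 4 | 6 | 9 |
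| Arbitrary, pure NE | 9 | 19 | 29 |
| Arbitrary, mixed NE or CE | 19 | 38 | 57 |
| Arbitrary, CCE | 32 | 111 | 237 |

### B. The Cost of Excluding Payments

Take the demand of Proposition 1 and fix $\beta>0$. Suppose a coalition of $n$ organizations can give its members any accuracies up to $1-n^{-\beta}$, and let $N\ge Y^{1/(1+\beta)}$. Welfare is the total value of the services bought, less participation costs. A perfect and costless model would yield welfare $1/2$. We call the shortfall from $1/2$ the *welfare gap*.

*Corollary 1:* In this setting, every individually rational money-free outcome with CE pricing has a welfare gap of at least $\frac12(1+e\ln Y)^{-\beta}$. With budget-balanced lump-sum payments, some individually rational outcome with pure NE pricing has a gap of $O(Y^{-\beta/(1+\beta)})$ as $Y\to\infty$.

Hence, in large markets, no design of accuracies can replace even the simplest payments.

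### C. Finding Stable Structures

The Bell$(N)$ possible coalition structures are identified in [1] as the obstacle to solving Stage I. Fix a money-free mechanism, a selection of CEs, and a rule for regrouping after deviations.

*Corollary 2:* In an accuracy-ranked market, let $K=\lfloor1+e\ln Y\rfloor$. All core stable structures can be listed, or shown not to exist, by evaluating the payoffs of $O((N+1)^{2K})$ structures.

## VIII. DISCUSSIONS

### A. More General Markets

The upper bounds of Theorems 1–3 never use the option to abstain. They therefore also hold when purchase is compulsory, as in [1], provided prices are capped at the largest possible value.

The proof of Lemma 1 does not use independence between prices and customer types. Theorem 1 thus also covers personalized pricing under any information structure.

With abstention and $\eta=0$, values and prices may be unbounded. For every $s>1$, recursion (3) gives $\sum_{n\ge k}R_n\le\|V_{\theta,1}(A_1)\|_s\,s^{-(k-1)/s}$.

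### B. Several Tasks

Suppose accuracy is a vector, and each customer's utility is nondecreasing in it and independent of the seller's identity. The proof of Theorem 1 applies to any chain of models in the coordinatewise order, whatever other sellers are present. By Dilworth's theorem [17], an individually rational structure with $n$ collaborators and CE pricing contains at least $n/(1+e\ln Y)$ pairwise incomparable models. A large money-free federation must therefore specialize its members.

### C. Limits of the Result

The ceiling requires a positive cost that is recovered in this market. If $c=0$, Theorem 1 still bounds revenues, but it does not prevent collaboration.

If a mechanism draws accuracies by a public lottery, our bounds apply to each realization. They do not prevent risk-neutral organizations from breaking even in expectation. We also do not cover customers who combine several services.

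## IX. CONCLUSION

When customers rank services by accuracy, differentiation can soften price competition for only a few organizations. Under Nash or correlated pricing, revenue falls exponentially with rank, so a deterministic money-free mechanism can cover the costs of only logarithmically many participants. Larger federations need another instrument, such as payments, lotteries, or specialization. The leading constant for mixed Nash equilibria remains open. Our results place it between $1/\ln2$ and $e$.

## APPENDIX

We use the following fact throughout. It holds for any price vector in an $\eta$-ranked market.

**(U)** *Suppose a customer buys from $m\ge n$ at a price $p_m\ge x+\eta$, where $x>0$. Then $p_n\ge x$, and she buys from $n$ if $n$ changes its price to any $z\in[0,x)$.*

To see this, write $V_l$ for her value at organization $l$. Her choice gives $V_m-p_m\ge V_n-p_n\ge V_m-\eta-p_n$, so $p_n\ge x$. Moreover, $V_n-z>V_m-\eta-x\ge V_m-p_m$. The last quantity is at least her utility from every other option.

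### A. Proofs of Lemma 1 and Theorem 1

The right side of (2) vanishes for $x>1$, so let $0\le z<x\le1$. Let organization $n$ replace every price $p_n\ge x$ by $z$ and leave its other prices unchanged. Whenever the replacement occurs, it keeps its own customers. By (U), it also gains every customer who paid at least $x+\eta$ to a lower-ranked organization. The CE condition gives
$$\mathbb E[P;\,I=n,\,P\ge x]\ge z\Pr(I=n,\,P\ge x)+z\Pr(I>n,\,P\ge x+\eta).$$
Letting $z\uparrow x$ proves Lemma 1.

Fix $s>1$. Multiply (2) by $x^{s-2}$ and integrate over $x>0$. We have
$$\int_0^\infty x^{s-2}(P-x)_+\,dx=\frac{P^s}{s(s-1)},\qquad \int_0^\infty x^{s-1}\mathbf 1[P\ge x+\eta]\,dx=\frac{(P-\eta)_+^s}{s}.$$
Tonelli's theorem then yields
$$\mathbb E[P^s;\,I=n]\ge(s-1)\,\mathbb E[(P-\eta)_+^s;\,I>n].$$

Let $t_n=\|P\,\mathbf 1[I\ge n]\|_s$. The left side equals $t_n^s-t_{n+1}^s$. By Minkowski's inequality, the right side is at least $(s-1)(t_{n+1}-\eta)_+^s$. Hence $t_n^s\ge s\,(t_{n+1}-\eta)_+^s$, and so
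$$t_{n+1}\le s^{-1/s}\,t_n+\eta. \tag{3}$$
Take $s=e$. Since $t_1\le1$ and $(1-e^{-1/e})^{-1}<3.25$,
$$\sum_{n\ge k}R_n=\|P\,\mathbf 1[I\ge k]\|_1\le t_k\le e^{-(k-1)/e}+3.25\,\eta. \qquad\blacksquare$$

### B. Conventions for the Constructions

In all constructions, a customer who is indifferent between buying and abstaining buys. Any customer mass that is not specified has value zero. Accuracies are positive, and every customer values zero accuracy at zero.

It suffices to exhibit $N\ge2$ accuracies and a price equilibrium with $R_n\ge c$ for all $n$. Indeed, let the grand coalition produce these accuracies, and let every other structure produce accuracy zero for everyone. This technology is monotone. Every deviation yields zero revenue, so the grand coalition is core stable.

A *threshold customer* $(j,u)$ has value $u$ for accuracies at least $A_j$ and value zero otherwise. Her utility is nondecreasing in accuracy.

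### C. Proof of Theorem 3, Part 1)

*Upper bound.* Let $D_n$ be the demand of $n$ in a pure NE. If $n<m$ and $R_m>0$, then (U) gives $p_n\ge p_m$. Undercutting $p_m$ shows that
$$R_n\ge p_m(D_n+D_m). \tag{4}$$
Take any $k\ge2$ organizations with positive revenue, and relabel them $1,\dots,k$ in rank order. By (4),
$$\frac{R_{n+1}}{R_n}\le\frac{D_{n+1}}{D_n+D_{n+1}}\le\frac12\sqrt{\frac{D_{n+1}}{D_n}}.$$
Since $R_1\le D_1$ and $D_1+D_k\le1$, we obtain $R_k\le2^{1-k}\sqrt{D_1D_k}\le2^{-k}$. Together with (1), this gives $k\le\log_2Y$.

*Lower bound.* Take $k\ge2$ distinct accuracies. Define
$$m_n=\min\{n,k+1-n\},\qquad D_n=\frac{3}{\pi^2m_n^2},\qquad p_1=1,\qquad p_{n+1}=\frac{p_nD_n}{D_n+D_{n+1}}.$$
Then $\sum_nD_n<1$. Place mass $D_n$ on the threshold customer $(n,p_n)$. Prices are strictly decreasing, so this customer buys from $n$, and $R_n=p_nD_n$.

The recursion gives $R_n=p_{n+1}D_n+R_{n+1}$. Induction on $j-n$ shows that
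$$p_j(D_n+\dots+D_j)\le R_n\qquad\text{for all }j\ge n.$$
At a price $x>0$, organization $n$ can sell only to groups $j\ge n$ with $p_j\ge x$. The displayed inequality therefore rules out every deviation.

Revenues decrease in $n$. Since $D_1=D_k=3/\pi^2$,
$$R_k=\frac{3}{\pi^2}\,2^{1-k}\prod_{n<k}\left(1+\frac{(m_n-m_{n+1})^2}{2m_nm_{n+1}}\right)^{-1}\ge\frac{6}{e\pi^2}\,2^{-k}>\frac{2^{-k}}5 .$$
Here we used $1+x\le e^x$ and $\sum_{i\ge1}1/(i(i+1))=1$. For $Y\ge20$, choose $k=\lfloor\log_2(Y/5)\rfloor$. Then $k\ge2$, $k\ge\log_2Y-4$, and $R_k\ge c$. $\blacksquare$

### D. Proof of Theorem 2

Suppose $K\ge1$ organizations collaborate. One of them has rank at least $K$. If $\eta=0$, then (1) and Theorem 1 give $1/Y\le e^{-(K-1)/e}$, which proves part 1).

For general $\eta$, the organizations after the first $\lceil eL\rceil$ earn at most $1/Y+3.25\eta$ in total. At most $1+3.25\eta Y$ of them satisfy (1), which proves part 2).

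For the converse, Appendix C gives at least $\max\{2,\log_2Y-4\}$ members. If $N=\lfloor\eta Y\rfloor\ge2$, split the customers into $N$ equal segments. Segment $n$ has value $\eta A$ at organization $n$ and zero elsewhere. This market is $\eta$-ranked. With all accuracies equal to $1$, charging $\eta$ is a pure NE, and each organization earns $\eta/N\ge c$. $\blacksquare$

### E. Proof of Theorem 3, Part 2)

The upper bound is Theorem 2. For the lower bound, fix $\nu>1/e$. For every large $k$, we construct a CE with $k+1$ organizations in which each revenue is at least $k^{-O(1)}e^{-\nu k}$. This gives $\liminf K_{\rm CE}(Y)/\ln Y\ge1/\nu$, and letting $\nu\downarrow1/e$ completes the proof. All constants below depend only on $\nu$.

The first step is to construct a short list of price ladders.

*Lemma 2:* There exist positive integers $h,W$, a number $\kappa\in(0,\frac12)$, and a positive function $w$ on $\Lambda=\{-W,\dots,W\}$ with the following property, where $\delta=\nu/h$. For every $k\ge2$, there are $J=O(\ln k)$ sequences $y^1,\dots,y^J\in\Lambda^k$ such that $z_n^j=nh+y_n^j$ is strictly increasing in $n$, and
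$$\sum_{j:\,y_n^j=y}\ \sum_{m\ge n}w(y_m^j)\,\mathbf 1[z_m^j\le z_n^j+t]\ \le\ (1-\kappa)\,e^{\delta t}\sum_{j:\,y_n^j=y}w(y) \tag{5}$$
for all $n\le k$, all $y\in\Lambda$, and all integers $t\ge1$.

*Proof:* Put $\omega=1-1/h$. Since $\omega^{1-h}\to e$ as $h\to\infty$, we can choose $h\ge2$ with $\Gamma:=\nu\,\omega^{1-h}>1$.

Let $\xi$ have the geometric distribution $\Pr(\xi=i)=(1-\omega)\omega^{i-1}$ for $i\ge1$. Its mean is $h$ and its variance is $\sigma^2=h(h-1)$. Choose $W$ with $2W+1\ge\sigma^2\Gamma/(\Gamma-1)$, and define
$$f(y)=\big((W+1)^2-y^2\big)_+,\qquad r(y)=\omega^yf(y).$$
On the integers, $f$ is positive exactly on $\Lambda$, where it is at least $2W+1$.

For $y,y'\in\Lambda$, let $M(y,y')=\delta\,\mathbf 1[y'-y+h\ge1]$. For $y\in\Lambda$,
$$(Mr)(y)=\Gamma\omega^y\,\mathbb E f(y+\xi-h)\ge\Gamma\omega^y\big(f(y)-\sigma^2\big)\ge r(y).$$
Thus $Q(y,y')=M(y,y')r(y')/(Mr)(y)$ is a Markov kernel on $\Lambda$. With $w=1/r$, it satisfies
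$$Q(y,y')\,w(y')\le M(y,y')\,w(y). \tag{6}$$

Let $(y_n)$ be a stationary chain with kernel $Q$, and let $z_n=nh+y_n$. The increments of $z_n$ are positive integers. There are $\binom tl$ sequences of $l$ positive integers with sum at most $t$. Iterating (6) therefore gives
$$\mathbb E\Big[\sum_{m\ge n}w(y_m)\mathbf 1[z_m\le z_n+t]\ \Big|\ y_n=y\Big]\le w(y)\sum_{l\ge0}\binom tl\delta^l=w(y)(1+\delta)^t .$$
Define $\kappa$ by $1-2\kappa=(1+\delta)e^{-\delta}$. For $t\ge1$, the last expression is at most $(1-2\kappa)e^{\delta t}w(y)$.

Now draw $J$ independent copies of $(y_1,\dots,y_k)$. The inner sum in (5) is at most $(t+1)\max w$. Hence (5) holds automatically once $t$ is at least a constant $t_0$. It also holds almost surely if $y$ has stationary probability zero.

For each remaining triple $(n,y,t)$, the left side of (5) minus the right side is a sum of $J$ independent, identically distributed variables. These are bounded by a constant, and their mean is at most a negative constant. By Hoeffding's inequality [18], (5) fails with probability $e^{-\Omega(J)}$. There are at most $k|\Lambda|t_0$ such triples. A union bound shows that $J=O(\ln k)$ suffices. $\square$

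*The market.* There are organizations $0,1,\dots,k$ with strictly decreasing accuracies. Organization $0$ is the gatekeeper. Write $w_+=\max w$ and $w_-=\min w$. Choose a constant $B\ge2$ with
$$\frac{w_+\,e^{2W\delta}}{(B-1)(1-e^{-\nu})}\le\kappa\,w_- . \tag{7}$$
For $1\le j\le J$ and $1\le n\le k$, define
$$p_n^j=\frac{e^{-\delta(z_n^j+W)}}{8J},\qquad g_j=\frac12+\frac j{2J},\qquad G_j=g_j-\frac1{4J},\qquad \zeta=\frac1{16JkB^Jw_+}.$$

Customer group $(j,n)$ has mass $\zeta B^jw(y_n^j)$. It has value $G_j$ at the gatekeeper, value $p_n^j$ at organizations $1,\dots,n$, and value zero at the others. These values are nondecreasing in accuracy. The total mass $\mu_j$ of the groups $(j,\cdot)$ is at most $1/(16J)$.

We also add customers who value only the gatekeeper, with values in $\{g_1,\dots,g_J\}$. The mass of those with value at least $g_j$ is
$$\ell_j=\frac1{4g_j}-\sum_{i>j}\mu_i .$$
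This is well defined because $\ell_J=1/4$ and $\ell_j-\ell_{j+1}\ge1/(8J)-\mu_{j+1}>0$. The total customer mass is $1/(4g_1)+\mu_1<1$.

*The price distribution.* Draw a state $j\in\{1,\dots,J\}$ with probability proportional to $B^{-j}$. The gatekeeper posts $g_j$, and organization $n\ge1$ posts $p_n^j$.

For $i>j$, we have $G_i-g_j\ge1/(4J)$, which exceeds every value $p_m^i$. So the groups $(i,\cdot)$ buy from the gatekeeper whatever the others charge. For $i\le j$, we have $G_i<g_j$, so the groups $(i,\cdot)$ do not buy from the gatekeeper. Group $(j,n)$ buys from $n$, because $p_n^j$ is strictly decreasing in $n$. In state $j$, call the groups $(j,\cdot)$ *current* and the groups $(i,\cdot)$ with $i<j$ *old*.

*The gatekeeper does not deviate.* It earns exactly $1/4$ in every state. Put $g_0=0$, and consider any state and any price $x\in(g_{i-1},g_i]$.

If $x>G_i$, its demand is at most $1/(4g_i)$, so it earns at most $1/4$. If $x\le G_i$, it earns at most
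$$G_i\Big(\frac1{4g_i}+\mu_i\Big)\le\frac14-\frac1{16J}+\mu_i\le\frac14 .$$

*The other organizations do not deviate.* Fix $n\ge1$ and a recommended price $p$. The recommendation reveals exactly the value $y=y_n^j$.

The probability of state $j$ cancels the factor $B^j$ in the group masses. After removing a common positive factor, the conditional revenue from current groups at price $p$ is
$$E=p\sum_{j:\,y_n^j=y}w(y).$$

In state $j$, the revenue from old groups at any price is at most
$$\sum_{i<j}\sum_{m\ge n}\zeta B^iw_+\,p_m^i\ \le\ \frac{\zeta B^jw_+}{B-1}\cdot\frac{p\,e^{2W\delta}}{1-e^{-\nu}}\ \le\ \kappa\,\zeta B^jp\,w(y).$$
The first inequality uses $p_m^i\le p\,e^{2W\delta-\nu(m-n)}$, and the second uses (7). Hence old groups contribute at most $\kappa E$ at any price.

A deviation to a price $x>0$ falls into one of three cases.

1) *$x>p$.* No current group buys from $n$, so revenue is at most $\kappa E<E$.
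2) *$pe^{-\delta}<x\le p$.* A group $(i,m)$ with $m>n$ prefers organization $m$ to $n$, since $m$ charges at most $pe^{-\delta}$. A group $(i,n)$ with $i\le j$ buys from $n$ exactly when $x\le p_n^i$. All prices $p_n^i$ lie on one geometric grid of ratio $e^\delta$, so this is equivalent to $p\le p_n^i$. Demand is therefore the same as at $p$, and the deviation does not gain.
3) *$pe^{-\delta(t+1)}<x\le pe^{-\delta t}$ for an integer $t\ge1$.* A current group $(j,m)$ buys from $n$ only if $m\ge n$ and $z_m^j\le z_n^j+t$. By (5), current groups contribute at most $(1-\kappa)E$. Total revenue is at most $E$.

The price distribution is therefore a CE.

*Revenues.* State $j$ has probability at least $B^{-j}$. Hence, for $n\ge1$,
$$R_n\ge J\zeta w_-\,\frac{e^{-\nu k-2W\delta}}{8J}\ge k^{-O(1)}e^{-\nu k},$$
because $B$ is a constant and $J=O(\ln k)$. The gatekeeper earns $1/4$. $\blacksquare$

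### F. Proof of Theorem 3, Part 3)

*Upper bound.* By (U), deviations to constant prices give $R_n\ge x\Pr(I\ge n,\,P\ge x)$ for all $x\in(0,1]$. Let $T_n=\sum_{m\ge n}R_m$. Then
$$T_n\le\int_0^1\min\{1,R_n/x\}\,dx=\varphi(R_n),\qquad\text{where }\varphi(R)=R\big(1+\ln(1/R)\big).$$
With $\varphi(0)=0$, this function is an increasing bijection of $[0,1]$.

When $T_n>0$, define $\tau_n\ge0$ by $T_n=\varphi(e^{-\tau_n})=(1+\tau_n)e^{-\tau_n}$. Then $R_n\ge e^{-\tau_n}$. If $T_{n+1}>0$, we obtain
$$e^{-\tau_n}\le T_n-T_{n+1}=\int_{\tau_n}^{\tau_{n+1}}\tau e^{-\tau}\,d\tau\le e^{-\tau_n}\,\frac{\tau_{n+1}^2-\tau_n^2}2 .$$
Thus $\tau_n^2\ge2(n-1)$ whenever $T_n>0$.

Suppose $K$ organizations satisfy (1), and let $m=\lceil L\rceil+1$. If $K<m$, the bound is immediate. Otherwise, $T_{K-m+1}\ge mc\ge(1+L)e^{-L}$, so $\tau_{K-m+1}\le L$. This gives $K\le L^2/2+m\le L^2/2+L+2$.

*Lower bound.* Take $A_1=A_2>A_3>\dots>A_k$. Place mass $2/k$ on the threshold customer $(2,1)$ and mass $1/k$ on each of $(3,1),\dots,(k,1)$. Ties between sellers are split equally.

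Let $a_n=e^{-5-\sqrt{2n}}$, and choose $1\ge u_2>\dots>u_k\ge1/e$. Draw $U$ uniformly from $(0,1]$, and set
$$p_n=\min\{u_n,\ a_n/U\}\quad(n\ge2),\qquad p_1=p_2 .$$
Organizations $1$ and $2$ split group $2$, and group $n\ge3$ buys from $n$. Hence $R_1=R_2$, and for $n\ge2$,
$$kR_n=a_n\big(1+\ln(u_n/a_n)\big)\ge a_n\big(5+\sqrt{2n}\big).$$

For every $x$, we have $x\Pr(p_j\ge x)\le a_j$. Suppose $n\ge2$ deviates to a constant price $x$. It sells to group $j>n$ only if $x\le p_j$, and to its own group only if $x\le p_{n-1}$. Its revenue, multiplied by $k$, is therefore at most
$$2a_{n-1}+\sum_{j>n}a_j\ \le\ 4a_n+e^{-5}\int_n^\infty e^{-\sqrt{2x}}\,dx\ =\ a_n\big(5+\sqrt{2n}\big).$$
Here we used $a_{n-1}/a_n\le e^{2-\sqrt2}<2$. Organization $1$ is symmetric to organization $2$. The distribution is thus a CCE.

Each revenue is at least $e^{-5-\sqrt{2k}}/k$. For large $L$, this is at least $e^{-L}$ when $k=\lfloor\frac12(L-5-2\ln L)^2\rfloor$. $\blacksquare$

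### G. Proof of Proposition 1

*Upper bound.* Assume $R_k>0$. By (4), organizations $1,\dots,k$ all have positive revenue. Their accuracies are distinct, since equal accuracies would force equal prices and contradict (4).

For $n<k$, put
$$d_n=A_n-A_{n+1},\qquad a_n=p_n/d_n,\qquad \lambda_n=p_{n+1}/p_n\in(0,1).$$
The customer who is indifferent between $n$ and $n+1$ is $\theta_n=a_n(1-\lambda_n)$. With $\theta_0=1$, organization $n<k$ has demand $\theta_{n-1}-\theta_n$. This formula remains valid under small changes of $p_n$, because organizations $1,\dots,k$ all serve intervals of positive length.

The first-order conditions are
$$a_1(2-\lambda_1)=1,\qquad a_{n+1}(2-\lambda_{n+1})=a_n(1-2\lambda_n)\quad(n+1<k).$$
Let $E_n=p_na_n(2-\lambda_n)$. Then $E_1=p_1\le1$, and
$$\frac{E_{n+1}}{E_n}=\frac{\lambda_n(1-2\lambda_n)}{2-\lambda_n}\le\gamma:=7-4\sqrt3 .$$
The inequality holds because $2\lambda^2-(1+\gamma)\lambda+2\gamma$ has zero discriminant. Finally,
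$$R_k\le p_k\theta_{k-1}=E_{k-1}\frac{\lambda_{k-1}(1-\lambda_{k-1})}{2-\lambda_{k-1}}\le\frac{\gamma^{k-2}}4 .$$

*Lower bound.* Let $A_n=(k+1-n)/k$ and $e^\alpha=2+\sqrt3$. Set
$$p_n=\frac1k\cdot\frac{\sinh((k+1-n)\alpha)}{2\sinh(k\alpha)-\sinh((k-1)\alpha)},\qquad 1\le n\le k+1,$$
where index $k+1$ represents abstention. Then $2p_1-p_2=1/k$, and $p_{n-1}+p_{n+1}=4p_n$ for $2\le n\le k$.

These identities give positive demands $D_1=kp_1$ and $D_n=2kp_n$ for $n\ge2$, and they are the first-order conditions. Each demand is concave in the seller's own price wherever it is positive. Revenue is therefore log-concave, and the prices form a NE. Since $p_k\ge\sqrt3\,e^{-k\alpha}/k$, every revenue is at least $kp_k^2\ge3\gamma^k/k$. $\blacksquare$

### H. Proofs of Corollaries 1 and 2

*Corollary 1.* Without payments, Theorem 2 limits every accuracy to $1-(1+e\ln Y)^{-\beta}$. Welfare is at most half the highest accuracy, which proves the first claim.

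With payments, let $Y$ be large. Form one coalition of size $n=\lceil Y^{1/(1+\beta)}\rceil\ge3$, and leave all other organizations alone. Put $a=1-n^{-\beta}$ and $\Delta=4n/Y<a$. Give one member accuracy $a$ and the other members accuracy $a-\Delta$.

It is a pure NE for the leader to charge $\Delta/2$ and for everyone else to charge zero. The leader earns $\Delta/4=nc$ and pays $c$ to each other member. Every member then has payoff zero, which is also the payoff from leaving with accuracy zero. Welfare is
$$\frac a2-\frac\Delta8-nc=\frac12-\frac{n^{-\beta}}2-\frac{3n}{2Y}=\frac12-O\big(Y^{-\beta/(1+\beta)}\big).$$

*Corollary 2.* By Theorem 2, only structures with at most $K$ collaborators can be core stable. Their number is at most $\sum_{i\le K}\binom Ni\mathrm{Bell}(i)\le(N+1)^K$, since $\mathrm{Bell}(i)\le i!$. Discard those in which some payoff is negative.

In a remaining structure, each member of a blocking coalition of size at least two must earn more than $c$ after deviating. By Theorem 1, such a coalition has at most $K$ members. It therefore suffices to test at most $(N+1)^K$ coalitions for each structure. $\blacksquare$
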